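# Inverting Sparse Rank One Sums by Telescoping

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process regression with the binary tree kernel of Cohen, Daulton and Osborne is fast because of an inversion theorem. The identity plus $q$ nested layers of rank one blocks has an inverse of the same form, computable in $O(nq^2)$ time. Earlier proofs build the inverse by low-rank updates and track the sparsity of the update vectors. We give a shorter proof that tracks no supports. The inverse is a telescoping sum, and the resolvent identity shows at once that each term is a layer. One matrix-vector equation then gives the coefficients. The same equation reduces the cost of predictive variances from quadratic to linear in the depth of the tree.

## 1 Introduction

Gaussian process (GP) regression on $n$ points ordinarily spends $O(n^3)$ time inverting a kernel matrix. Cohen, Daulton and Osborne [1] avoid this cost with a kernel whose matrix is a *sparse rank one sum* (SROS). Such a matrix is a sum of $q$ block diagonal layers whose blocks have rank at most one. Their main theorem says that when the blocks are nested, the identity plus an SROS matrix can be inverted in $O(nq^2)$ time without leaving that format.

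Their proof applies the Sherman–Morrison formula once per block. It inspects the terms stored so far to locate the support of each new vector, checks that updates to different blocks do not interfere, and accounts for the cost block by block. Parshakova, Hastie and Boyd [2] later proved a closely related result for positive semidefinite layers, using the Woodbury formula and a set of rules for the supports of matrix products.

We present a proof that needs none of this bookkeeping. Being a layer amounts to three properties of a matrix: it is symmetric, it is block diagonal, and its blocks have rank at most one. All three can be read off from the resolvent identity
$$A^{-1}-B^{-1}=-B^{-1}(A-B)A^{-1}$$
before any vector is computed. So the form of the inverse follows without an update formula or an induction. The proof quotes nothing beyond elementary linear algebra.

We prove the theorem for arbitrary nested partitions, arbitrary vectors, and coefficients of either sign or zero. One caveat concerns its wording in [1]. The statement there leaves implicit a symmetry convention, and the invertibility of the matrices that its proof inverts. We state both, and Appendix A shows that the theorem is false if either is omitted.

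## 2 Preliminaries

Time is measured in arithmetic operations and array accesses. We write $x(j)$ for an entry of a vector, and $x\odot y$ and $x/y$ for entrywise products and quotients.

A vector $p\in[r]^n$ encodes a partition of $[n]=\{1,\dots,n\}$, in which $j$ and $k$ share a part when $p(j)=p(k)$. As in [1], we take $r\le n$. A matrix is *block diagonal along $p$* if its $(j,k)$ entry vanishes whenever $p(j)\ne p(k)$. Sums, products and inverses of such matrices are again block diagonal along $p$, and are formed block by block.

**Definition 1 (Layer).** Let $c,u\in\mathbb R^n$, with $c$ constant on each part of $p$. The *layer* $L(p,c,u)$ is the matrix whose $(j,k)$ entry is $u(j)\,c(k)\,u(k)$ if $p(j)=p(k)$, and $0$ otherwise.

A symmetric matrix has rank at most one exactly when it is a scalar multiple of some $vv^\top$. So **the layers along $p$ are exactly the symmetric matrices that are block diagonal along $p$ with blocks of rank at most one.**

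Multiplying a vector $x$ by a layer takes $O(n)$ time. One pass accumulates the sums $z(l)=\sum_{p(k)=l}c(k)u(k)x(k)$, and a second pass outputs $u(j)\,z(p(j))$.

**Definition 2 (Nested SROS Matrix).** Let $P\in[r]^{n\times q}$ and $C,U\in\mathbb R^{n\times q}$ have columns $p_i,c_i,u_i$. The triple $(P,C,U)$ is *nested* if $p_k$ refines or equals $p_i$ whenever $k>i$, and each $c_i$ is constant on the parts of $p_i$. We write
$$L_i=L(p_i,c_i,u_i),\qquad L(P,C,U)=\sum_{i=1}^q L_i,\qquad A_i=I+\sum_{k>i}L_k .$$

The partial sums $A_i$ are those of [1]. They run from $A_0=I+L(P,C,U)$ to $A_q=I$.

## 3 Sparse rank one sum inversion

We now prove the main theorem of [1].

**Theorem 1 (Fast Inversion).** *Let $(P,C,U)$ be nested, with $A_0,\dots,A_{q-1}$ invertible. Then there is a nested triple $(P,C',U')$ such that*
$$\bigl(I+L(P,C,U)\bigr)^{-1}=I+L(P,C',U'),$$
*and $C'$ and $U'$ can be computed in $O(nq^2)$ time.*

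*Proof.* **Existence.** We have $A_0^{-1}=I+\Delta_1+\dots+\Delta_q$, where
$$\Delta_i:=A_{i-1}^{-1}-A_i^{-1}=-A_i^{-1}\,L_i\,A_{i-1}^{-1}. \tag{1}$$
By nesting, $A_{i-1}$ and $A_i$ are block diagonal along $p_i$, so all three factors on the right are too. The blocks of $L_i$ have rank at most one, hence so do those of $\Delta_i$. Also $\Delta_i$ is a difference of symmetric matrices. Therefore $\Delta_i$ is a layer along $p_i$.

**Computation.** Put $w_i=A_i^{-1}u_i$. Fix a part of $p_i$. Let $A,B,u,w$ be the restrictions of $A_{i-1},A_i,u_i,w_i$ to that part, and let $c$ be the value of $c_i$ there. Then $A=B+cuu^\top$ and $Bw=u$, so
$$Aw=su,\qquad\text{where } s=1+c\,u^\top w. \tag{2}$$
Here $s\neq0$, since $Aw=0$ would force $w=0$ and hence $s=1$. So $A^{-1}u=w/s$, and by (1) the block of $\Delta_i$ on this part is
$$-c\,(B^{-1}u)(A^{-1}u)^\top=-\frac cs\,ww^\top .$$
We may therefore take column $i$ of $U'$ to be $w_i$, and column $i$ of $C'$ to equal $-c/s$ on each part.

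Compute the columns in the order $i=q,\dots,1$. The vector $w_i=u_i+\sum_{k>i}\Delta_ku_i$ takes fewer than $q$ multiplications by known layers, and the numbers $s$ take $O(n)$ further time. The total is $O(nq^2)$. ∎

Algorithm 1 records the procedure. The vector $s_i$ takes the value $s$ on each part of $p_i$.

> **Algorithm 1.** Inverse of the identity plus a nested SROS matrix.
>
> **Require:** $(P,C,U)$ as in Theorem 1.
>
> **Ensure:** $I+L(P,C',U')=(I+L(P,C,U))^{-1}$.
>
> 1. **for** $i=q,\dots,1$ **do**
> 2. $\quad w_i\gets u_i+\sum_{k>i}L(p_k,d_k,w_k)\,u_i$  ▷ $O(nq)$ time
> 3. $\quad s_i\gets \mathbf 1+L(p_i,c_i,\mathbf 1)\,(u_i\odot w_i)$  ▷ $O(n)$ time
> 4. $\quad d_i\gets -c_i/s_i$  ▷ $O(n)$ time
> 5. **return** $C'=(d_1,\dots,d_q)$ and $U'=(w_1,\dots,w_q)$

The determinant comes at no extra cost. On each part, $A=B(I+cwu^\top)$, so $\det A=s\det B$. Hence $\det A_0$ is the product of the numbers $s$ over all parts of all $q$ partitions.

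## 4 Binary tree Gaussian process

We now check that Theorem 1 covers the matrices that arise in GP regression, and use Equation (2) to invert them faster.

**Definition 3 (Linked Columns).** A nested triple is *linked*, with *ratios* $f_2,\dots,f_q\in\mathbb R^n$, if $u_{i-1}=f_i\odot u_i$ and $f_i$ is constant on the parts of $p_i$, for $2\le i\le q$.

**Proposition 1 (Linear-Time Inversion).** *Suppose the triple in Theorem 1 is linked, with given ratios $f_i$. Then the output of Algorithm 1 is linked, with ratios $f_i/s_i$. The output and its ratios can be computed in $O(nq)$ time.*

*Proof.* On a part of $p_i$ where $f_i$ has value $f$, the vector $w_{i-1}=A_{i-1}^{-1}u_{i-1}$ restricts to $A^{-1}(fu)$, which is $(f/s)\,w$ by (2). So Line 2 can be replaced by $w_q=u_q$ and $w_{i-1}=(f_i/s_i)\odot w_i$. ∎

The case $f_i=\mathbf 1$ gives the speedup for identical columns proved in [1, Appendix A]. Inversion need not keep columns identical, but it does keep them linked, so the proposition can be applied twice.

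The binary tree kernel on $\{0,1\}^q$ has weights $\omega_1,\dots,\omega_q\ge0$. Its value at two strings is the sum of $\omega_i$ over those $i$ for which their first $i$ bits agree. Given a list of strings, let $p_i$ group them by their first $i$ bits. For noise variance $\lambda>0$, their kernel matrix $K$ satisfies
$$K+\lambda I=\lambda A_0,\qquad\text{with } u_i=\mathbf 1\text{ and } c_i=(\omega_i/\lambda)\mathbf 1 .$$
This triple is linked, and every $A_i$ is positive definite, so Proposition 1 applies.

Let the list consist of $n$ training points, indexed by $X$, and $m$ test points, indexed by $T$. The predictive covariance is
$$\Sigma=K_{TT}+\lambda I-K_{TX}(K_{XX}+\lambda I)^{-1}K_{XT}.$$

**Proposition 2 (Predictive Variances).** *Given $P$, the diagonal of $\Sigma$ can be computed in $O((n+m)q)$ time.*

*Proof.* As in [1], we use the fact that $\Sigma$ is a Schur complement in $K+\lambda I$, so that
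$$\Sigma=\lambda\bigl((A_0^{-1})_{TT}\bigr)^{-1}.$$
Proposition 1 gives a linked triple for $A_0^{-1}$ in $O((n+m)q)$ time. Keeping only the rows in $T$ leaves a linked triple for $(A_0^{-1})_{TT}$. Its partial sums are
$$I+\sum_{k>i}(\Delta_k)_{TT}=(A_i^{-1})_{TT}.$$
These are principal submatrices of positive definite matrices, so they are invertible. A second use of Proposition 1 writes $\Sigma/\lambda$ as the identity plus $q$ layers in $O(mq)$ time. Summing their diagonals also takes $O(mq)$ time. ∎

In [1], the second inversion takes $O(mq^2)$ time.

## 5 Related Work

Theorem 1 and the SROS format are due to Cohen, Daulton and Osborne [1]. Algorithm 1 is the procedure from their proof, run on all parts at once, and it returns the same arrays. Our contribution is the argument. They deduce the structure of each update from the stored terms of $A_i^{-1}$. We deduce it from the input matrices through Equation (1), which replaces both their support argument and their non-interference argument. Since $w_i$ is a single matrix-vector product, the cost of separate parts never needs to be counted.

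The closest later work is by Parshakova, Hastie and Boyd [2, §5.1]. They show that the inverse of a positive definite multilevel low rank matrix has the same partitions and ranks. They already use the fact that the partial sums have block diagonal inverses, and they unroll their recursion into a sum over levels. Their proof goes through the Woodbury formula, matrix square roots, a lemma on block diagonal products, and a list of support properties. They allow blocks of higher rank, but require positive semidefinite layers. That excludes the negative coefficients met in the second inversion of Proposition 2.

The resolvent identity is classical. Equations (1) and (2), restricted to one block, amount to a derivation of the Sherman–Morrison formula [3]. Henderson and Searle [4] review derivations of this kind.

Other hierarchical formats have related inversion procedures. Dellacherie, Martínez and San Martín [5, §5.1] describe a backward recursion for inverting the identity plus a *filtered* matrix, which is built on a chain of partitions. Ambikasaran et al. [6] factor a matrix with low-rank off-diagonal blocks into a product of block diagonal matrices. Chen and Stein [7, Theorem 3] show that recursively low-rank matrices keep their form under inversion, also assuming that certain intermediate matrices are invertible. Linked columns are a rank one version of their nested bases, so the principle behind Proposition 1 is known from that setting.

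## 6 Discussion

The form of the inverse rests on two facts: inversion respects blocks, and it preserves the rank of a difference. Nothing in the existence argument is special to rank one. If the blocks of $L_i$ have rank at most $\rho_i$, Equation (1) gives the same bound for $\Delta_i$. This holds without symmetry or positivity, and with any invertible diagonal matrix in place of $I$, provided the partial sums are invertible.

Our running times assume exact arithmetic. We make no claim about numerical stability as $\lambda\to0$.

## Appendix A: Necessity of the implicit hypotheses

In [1], the requirement that $c_i$ be constant on parts appears in the text before the theorem. Invertibility of every $A_i$ is used in the proof. We show that neither can be omitted, even if $C'$ is allowed to be an arbitrary array.

Both examples have $n=3$, $q=2$ and $p_1=(1,1,1)$. Suppose $M=I+L(P,C',U')$, with layers given by the entrywise formula of Definition 1 and no restriction on $C'$. Let $a$ and $d$ be the first columns of $U'$ and $C'$. Then
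$$M_{jk}=a(j)\,d(k)\,a(k)\qquad\text{whenever } p_2(j)\ne p_2(k). \tag{3}$$

**Invertibility of $A_0$ alone is not enough.** Take $p_2=(1,2,3)$, $u_1=u_2=c_1=\mathbf 1$ and $c_2=(-1,0,0)$. Then $A_1=\operatorname{diag}(0,1,1)$ is singular, although $A_0$ is positive definite:
$$A_0=\begin{pmatrix}1&1&1\\1&2&1\\1&1&2\end{pmatrix},\qquad A_0^{-1}=\begin{pmatrix}3&-1&-1\\-1&1&0\\-1&0&1\end{pmatrix}.$$
By (3), if $M_{21}$ and $M_{13}$ are nonzero, then so is $M_{23}$. Hence $M\ne A_0^{-1}$.

**The coefficients must be constant on parts.** Take $p_2=(1,1,2)$, $u_2=(1,1,0)$, $c_2=\mathbf 1$, $u_1=(1,2,1)$ and $c_1=(3,\tfrac32,1)$. Then $\det A_1=3$, and
$$A_0=\begin{pmatrix}5&4&1\\7&8&2\\3&3&2\end{pmatrix},\qquad A_0^{-1}=\frac1{15}\begin{pmatrix}10&-5&0\\-8&7&-3\\-3&-3&12\end{pmatrix}.$$
By (3), if $M_{31}$ and $M_{23}$ are nonzero, then so is $M_{13}$. Hence again $M\ne A_0^{-1}$.
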